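# Learning Recursive LPADs from Complete Interpretations Is as Hard as Learning with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete interpretation gives the truth value of every atom of a Logic Program with Annotated Disjunctions (LPAD). For locally stratified ground programs that satisfy a mutual exclusion condition, the annotations can be estimated from such data by counting. We show that, without this condition, observing all atoms gives no advantage in the worst case. Every Boolean circuit with hidden random inputs can be compiled into a locally stratified ground LPAD that uses positive recursion and negation. Its complete interpretations reveal the output of the circuit with high probability and, up to an exponentially small error, nothing else. Hence learning the annotations of known clauses from sampled complete interpretations is as hard as learning arbitrary latent variable models. If one-way functions exist, this task has no polynomial time solution, and neither does classification between two known programs. Comparing the distributions of two programs is complete for statistical zero knowledge. In contrast, classification and comparison are tractable for programs without positive loops.

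## 1 Introduction

In inductive logic programming, complete interpretations are regarded as the easy kind of example. Bounded clausal theories are PAC-learnable from them [11], while recursive programs can be cryptographically hard to learn from entailment [8]. It is natural to expect a similar advantage for LPADs [28].

The systems LLPAD and ALLPAD [23, 24] exploit such an advantage. They consider programs in which clauses with a common head atom have mutually exclusive bodies. An interpretation then shows which head each applicable clause has selected. Riguzzi gives an example in which the resulting likelihood formula fails without mutual exclusion [24]. Later systems drop the condition, treat the selections as missing data and use expectation maximization [4, 21]. This leaves a basic question: how much can an LPAD conceal when all its atoms are observed?

We prove that it can conceal any polynomial size computation. Theorem 1 turns an arbitrary latent variable model into a locally stratified ground LPAD with the same unknown parameters. One sample of the model can be converted into one complete interpretation of the program, and back, without knowledge of the parameters. The theorem needs no complexity assumption. It has three consequences for locally stratified ground LPADs.

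- Learning from partial interpretations reduces to learning from complete ones.
- If one-way functions exist, there is no efficient learner, even when the clauses are given and any sampler is accepted as output. Nor is there an efficient classifier for two known programs.
- Deciding whether two programs define close or distant distributions is complete for the class SZK of problems with statistical zero knowledge proofs.

The compiled programs use positive loops, stratified negation, inverse polynomial annotations, and disjunctions whose atoms lie in different strata, as the definition in [24] permits. Examples are random samples and are not labelled with their probabilities.

Section 2 fixes the notation. Section 3 explains how recursion erases a choice. Section 4 describes the compiler and Section 5 proves it correct. Section 6 derives the consequences, and Section 7 treats programs without positive loops. Sections 8 and 9 contain the related works and the conclusions.

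## 2 Preliminaries

### 2.1 LPADs

A ground LPAD $P$ is a finite set of clauses

$$(h_1:p_1)\vee\dots\vee(h_r:p_r)\leftarrow B,$$

where the $h_i$ are ground atoms, $B$ is a conjunction of ground literals, and the annotations $p_i\ge0$ sum to 1. A *selection* picks one head atom from each clause, independently and according to the annotations. It yields a normal program, called an *instance*. $P$ is *sound* if every instance has a two-valued well founded model [27]. We write $\pi_P(I)$ for the probability that this model is $I$. A *complete interpretation* is a sample from $\pi_P$. It gives the value of every atom, but it does not give the selection.

Following [24], $P$ is *locally stratified* if the atoms can be ranked so that each head atom of a clause ranks at least as high as the atoms of the positive body literals, and higher than those of the negative ones. Such programs are sound. A *positive loop* is a cycle in the graph with an arc from each positive body atom of a clause to each of its head atoms.

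$P$ is *exclusive* if two clauses with a common head atom never have both bodies true in an interpretation of positive probability. For exclusive, locally stratified programs, Theorems 4 and 5 of [24] state that:

- the annotation of $h_i$ equals $\pi_P(h_i\mid B)$;
- $\pi_P(I)$, if nonzero, is the product over the clauses with body true in $I$ of the annotation of the unique head atom in $I$.

Whether $\pi_P(I)=0$ can be checked on one instance that selects these atoms, because the choices of the other clauses are irrelevant [24, Lemmas 9 and 10].

### 2.2 Learning Problems

We write $\operatorname{dist}$ for total variation distance and $\oplus$ for addition modulo 2.

A *family of LPADs* is a fixed list of clauses whose annotations are given affine functions of a vector $\theta\in[0,1]^n$.

A *latent variable model* is a Boolean circuit $\Phi$ with $n$ inputs. For $\theta\in[0,1]^n$ it defines the distribution $D_\theta$ of $\Phi(z)$, where the bits $z_i$ are independent and $\Pr[z_i=1]=\theta_i$. Only the output is observed.

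**Definition 1 (Learner).** A *learner* receives the description of a family of distributions $Q_\theta$, a number $\varepsilon>0$, and independent samples from an unknown $Q_\theta$. It runs in time polynomial in the length of the description and in $1/\varepsilon$. With probability at least $1-\varepsilon$ it returns a circuit whose output on uniform bits is within distance $\varepsilon$ of $Q_\theta$. A *proper* learner returns instead a vector $\hat\theta$ with $\operatorname{dist}(Q_{\hat\theta},Q_\theta)\le\varepsilon$.

A sound LPAD can be sampled to any accuracy by a small circuit. So Definition 1 covers systems that return any sound LPAD, including one with new clauses or auxiliary atoms.

## 3 Erasing Choices

**Example 1.** Consider the following program, where $b$ ranges over $\{0,1\}$.

$$\begin{aligned}&(x^0:0.5)\vee(x^1:0.5). && (y^0:0.5)\vee(y^1:0.5).\\ &pass\leftarrow x^b,y^b. && x^b\leftarrow pass.\qquad y^b\leftarrow pass.\end{aligned}$$

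If the two choices differ, the model shows both of them. If they agree, all five atoms become true. The observer then learns that the choices are equal, but not their common value.

This test will be our only way of operating on hidden bits. We also need correlated hidden bits that can be tested in different strata.

### 3.1 Sources

Fix a small number $p>0$ and let $\rho=p/(1-p)$. A *port* $x$ has four atoms $x^0,x^1,u_x^0,u_x^1$ and a *due time* in $\{1,\dots,T\}$. An *ordinary* port has, for $b=0,1$, the clause

$$(u_x^b:p)\vee(x^{1-b}:1-p). \tag{1}$$

A *noisy* port with index $i$ has instead, for $b=0,1$, the clause

$$(u_x^b:p)\vee\big(x^{1-b}:(1-p)(1-\theta_i)\big)\vee\big(x^{b}:(1-p)\theta_i\big). \tag{2}$$

The *mark* of $x$ is the set of $b$ for which $u_x^b$ is selected. Its *content* is the set of $b$ for which $x^b$ is selected. We write $0$, $1$ and $*$ for the marks $\{0\}$, $\{1\}$ and $\{0,1\}$.

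- Each mark $b\in\{0,1\}$ has probability $p(1-p)$. The content is then $b$ for an ordinary port and $b\oplus z_x$ for a noisy one. The *noise bit* $z_x$ equals 1 with probability $\theta_i$, independently of all marks.
- The mark $*$ has probability $p^2$. The content is then empty, and we call the port *blank*.

The distribution of the marks does not depend on $\theta$.

A *source* of type $A\subseteq\{0,1\}^c$ consists of ports $x_1,\dots,x_c$, an atom $ok$ and the clauses

$$ok\leftarrow u_{x_1}^{\alpha_1},\dots,u_{x_c}^{\alpha_c}\quad(\alpha\in A),\qquad\qquad u_{x_j}^b\leftarrow ok\quad(\text{all } j,b). \tag{3}$$

The source is *accepted* if its marks are obtained from some $\alpha\in A$ by replacing zero or more coordinates with $*$. Given acceptance, each such vector of marks has probability proportional to $\rho^{\#*}$, where $\#*$ is the number of blank ports.

### 3.2 Tests

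For every port $x$, every other port $y$ with the same due time, and $b=0,1$, we add

$$pass_{xy}\leftarrow test_{xy},x^b,y^b.\qquad x^b\leftarrow pass_{xy}.\qquad x^b\leftarrow drop_x. \tag{4}$$

Here $xy$ is an unordered pair. The last clause is added for every port.

The atoms $test_{xy}$ and $drop_x$ are set by a deterministic polynomial time *controller*. At time $t$ it chooses disjoint pairs of ports due at $t$ to be *tested*. Each remaining port due at $t$ is either *dropped* or *shown*. A test *passes* if the two contents have a common element.

The controller decides on the basis of the *view* up to time $t-1$. The view records:

- at time 0, for each source, either that it is accepted or its marks;
- at each later time, for each test, either that it passed or the two contents;
- at each later time, the content of each shown port.

The decisions at time $t$ are computed by a Boolean circuit that reads the atoms of earlier times. We encode this circuit with one atom per wire and with clauses $w\leftarrow w',w''$ and $w\leftarrow\neg w'$.

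**Lemma 1.** The resulting LPAD is locally stratified. For every selection, the well founded model and the view determine each other through polynomial time maps that do not depend on $\theta$.

*Proof.* Give the lowest rank to the atoms $u_x^b$ and $ok$. For $t=1,\dots,T$, rank next the wires of the circuit for time $t$, in topological order. Then give one common rank to the atoms $x^b$ and $pass_{xy}$ of the ports due at $t$. Clauses (1) and (2) have empty bodies, and all other clauses respect this ranking. The model of an instance is therefore obtained by taking least models rank by rank.

At the lowest rank, $ok$ is derived exactly when the source is accepted. In that case all its atoms $u_x^b$ become true. Otherwise these atoms display the marks.

At time $t$ the controller's atoms are functions of the earlier view. A passed test makes $pass_{xy}$ and the four atoms $x^b,y^b$ true. A dropped port has both $x^0$ and $x^1$ true. If a port is shown or fails its test, no clause (4) adds anything to its content.

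Thus the view determines every atom, and the view can be read from the atoms. ∎

## 4 Compiling a Circuit

**Theorem 1.** Given a circuit $\Phi$ and an integer $k\ge2$, one can construct, in time polynomial in $|\Phi|$ and $k$, a family $P_\theta$ of locally stratified ground LPADs, a randomized algorithm $\mathrm{Sim}$ and a deterministic algorithm $\mathrm{Dec}$. Both algorithms run in polynomial time and do not depend on $\theta$. They satisfy:

1. $\operatorname{dist}\big(\pi_{P_\theta},\mathrm{Sim}(D_\theta)\big)\le2^{-k}$ for every $\theta\in[0,1]^n$;
2. $\Pr[\mathrm{Dec}(\mathrm{Sim}(y))=y]\ge1-1/k$ for every string $y$ of the output length of $\Phi$.

The only disjunctive clauses of $P_\theta$ have the forms (1) and (2), with $1/p$ polynomial in $|\Phi|$ and $k$. Every body has at most 20 literals.

The idea is to store the value of each wire as the parity of many hidden bits. Seeing all but one of these bits then reveals nothing about the wire.

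We may assume that each gate of $\Phi$ has at most two inputs and at most two outputs. We may also assume that each wire is consumed exactly once, by a gate or as an output of $\Phi$. The $i$-th input of $\Phi$ is treated as an *input gate*, which has no inputs and computes the constant 0. A noisy port will turn this 0 into $z_i$.

Let $s$ be the number of gates and $W$ the number of wires. Let $K=2^J$ be the least power of two with $K\ge3(k+\log_2W)$. Let $p$ be the largest power of $1/2$ with $p\le1/(80WKk)$.

### 4.1 The Network of a Gate

For a gate $g:\{0,1\}^r\to\{0,1\}^{r'}$ and $a\in\{0,1\}^r$, define

$$\tau_g(a)=\Big(a,\ \big(g(a\oplus d)\big)_{d\in\{0,1\}^r}\Big)\in\{0,1\}^c,\qquad c=r+r'2^r\le10 .$$

The coordinates holding $g(a\oplus d)$ form *entry $d$*. The *network* of $g$ consists of the following sources.

- The *core* has $2c$ ports and type $\{(\tau_g(a),0^c):a\in\{0,1\}^r\}$.
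- For each $\ell\le c$ there is a *chain* of $K$ *links*. A link has three ports, called *left*, *share* and *right*. Its type is the set of triples of even parity.

Certain pairs of ports are called *junctions*. In chain $\ell$, the right port of each link but the last is paired with the left port of the next link. The left port of the first link is paired with port $\ell$ of the core. The right port of the last link is paired with port $c+\ell$ of the core.

The $K$ shares of chain $\ell$ form *block $\ell$*. The network of the $i$-th input gate has one block, whose first share is noisy with index $i$. All other ports are ordinary.

### 4.2 Preparation

We need one copy of each network in which all sources are accepted and all junctions have passed a test. We assemble it by repeated doubling.

A *segment of level $j$* is one of the pieces obtained by cutting a chain into runs of $2^j$ consecutive links. For $j\ge1$, the junction in its middle is due at time $j$. The junctions of the core are due at time $J+1$.

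We define *attempts* recursively. Distinct trials use distinct copies of the sources.

- An attempt at a link or a core consists of $p^{-20}$ copies of it. It adopts the first accepted copy.
- An attempt at a segment of level $j\ge1$ consists of 16 trials. A trial contains an attempt at each half. If both succeed, it tests the middle junction of the adopted copies. The attempt adopts the first trial whose test passes.
- An attempt at a network consists of $R=\lceil2^{32}\ln(2sk)\rceil$ trials. A trial contains an attempt at the core and one at each chain. If all succeed, it tests the $2c$ junctions of the core. The attempt adopts the first trial in which all these tests pass.

An attempt *succeeds* if it adopts something. The program contains one attempt at the network of each gate. It thus has at most $sR(10K^5+1)p^{-20}$ sources, which is polynomially many. If one of these $s$ attempts fails, the controller *aborts*, that is, it drops all remaining ports.

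### 4.3 Evaluation

The gates are given the times $J+2,\dots,J+s+1$ in topological order, and $T=J+s+2$. The blocks of the coordinates $a$ of a gate are due at the time of that gate. A block of an entry corresponds to an output wire of the gate. It is due when that wire is consumed, which is at time $T$ for an output of $\Phi$.

The controller assigns to each wire a block of an adopted network. At the time of gate $g$ it does the following.

1. For each $\ell\le r$, it tests the block assigned to the $\ell$-th input wire against block $\ell$ of the network of $g$, share by share.
2. It sets $d_\ell$ to the parity of the number of these $K$ tests that fail.
3. It assigns the blocks of entry $d=(d_1,\dots,d_r)$ to the output wires of $g$.

At time $T$ it shows the blocks assigned to the outputs of $\Phi$. It aborts as soon as it sees a blank share. Every port for which no action has been specified is dropped.

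This defines $P_\theta$. The algorithm $\mathrm{Dec}$ returns the parities of the shown blocks. If the controller aborted, it returns the all-zero string.

## 5 Correctness

Let $S$ be a link, a core, a segment or a network. The *ideal law* of $S$ is the distribution of its marks, conditioned on two events: all its sources are accepted, and every junction inside $S$ has two equal marks in $\{0,1\}$. Under this law, each admissible configuration has weight $\rho^{\#*}$.

**Lemma 2.** Under the ideal law of the network of $g$, the marks of the shares are distributed as follows. Draw $a$ uniformly. For each $\ell$, independently, fill block $\ell$ with a uniform vector of parity $\tau_g(a)_\ell$. Then replace each share with $*$, independently, with probability $p$.

*Proof.* Every port other than a share lies in a junction, so it is not blank. The core therefore has marks $(\tau_g(a),0^c)$ for a unique $a$.

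Let $\lambda_0,\dots,\lambda_K$ be the marks at the junctions along chain $\ell$. Then $\lambda_0=\tau_g(a)_\ell$ and $\lambda_K=0$. The $j$-th share has mark $\lambda_{j-1}\oplus\lambda_j$ or $*$. The map from $(\lambda_1,\dots,\lambda_{K-1})$ to $(\lambda_{j-1}\oplus\lambda_j)_{j\le K}$ is a bijection onto the vectors of parity $\lambda_0$.

So a configuration is a free choice of $a$, of one such vector per chain, and of a set of blank shares. Its weight is $\rho^{\#*}$, and $\rho/(1+\rho)=p$. ∎

**Lemma 3.** Let $\omega$ be the view up to time $J+1$.

1. The distribution of $\omega$ does not depend on $\theta$, and $\omega$ is independent of the noise bits.
2. If preparation succeeds then, given $\omega$, the adopted networks are independent and have their ideal laws.
3. Preparation fails with probability at most $1/(2k)$.

*Proof.* No share is tested or shown during preparation. Hence $\omega$ is a function of the marks, which proves part 1.

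The controller is deterministic. By induction on time, the event that the view up to time $j$ has a given value is the intersection of the observations recorded in that value. Each observation concerns one source, or the two sources of a test.

Consider the copy $S$ adopted by an attempt, before $S$ takes part in any further test. The only observations that involve its sources are their acceptance and the passed tests at the junctions inside $S$. The sources are independent a priori. Hence, given the view, $S$ has its ideal law and is independent of all other sources. This proves part 2, and also the corresponding statement for cores and segments.

For part 3 we use two properties of ideal laws.

(a) *A port of $S$ that is not in a junction inside $S$ is blank with probability at most $p$.* Replace its mark $*$ with a bit that keeps its source accepted. This maps the configurations in which it is blank injectively to configurations in which it is not, and divides the weight by $\rho$. The probability is therefore at most $\rho/(1+\rho)=p$.

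(b) *Given that neither end port of a segment is blank, their two marks are independent and uniform.* Flip one end mark together with the share of the same link, leaving a blank share as it is. This preserves admissibility and weight.

We show by induction that attempts at sources and segments succeed with probability at least $1/2$. A source is accepted with probability at least $p^{20}$, so an attempt at a source fails with probability at most $1/e$.

In a trial for a segment, both halves succeed with probability at least $1/4$. By (a) and (b), the test then passes with probability at least $(1-4p)/2\ge1/4$. The 16 independent trials all fail with probability at most $(15/16)^{16}<1/2$.

In a trial for a network, the $c+1\le11$ attempts succeed with probability at least $2^{-11}$. By (a), none of the $4c\le40$ ports to be tested is blank, with probability at least $1-40p\ge1/2$. By (b), all tests then pass with probability $4^{-c}\ge2^{-20}$. So a trial succeeds with probability at least $2^{-32}$, and the attempt fails with probability at most $1/(2sk)$. Summing over the gates gives part 3. ∎

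Fix now a successful view $\omega$. Let $z=(z_1,\dots,z_n)$ be the noise bits of the adopted input networks. By Lemma 3, given $\omega$ they are independent with $\Pr[z_i=1]=\theta_i$. Fix $z$ as well, and let $w_e$ be the value of wire $e$ in the computation of $\Phi(z)$.

By Lemma 2, every adopted block has an *underlying vector* in $\{0,1\}^K$ and an independent pattern of blanks. For the $i$-th input gate we add $z_i$ to the first coordinate of the underlying vector, so that it is uniform with parity $z_i$. The content of each share is then its underlying bit, unless the share is blank.

Run the evaluation on the underlying vectors, ignoring blanks. Let $X_e$ be the vector assigned to wire $e$. Call $e$ *internal* if a gate consumes it. For an internal wire, let $Y_e$ be the vector against which $X_e$ is tested, and let $V_e=X_e\oplus Y_e$. The corresponding bit $d_\ell$ is the parity of $V_e$. The actual controller makes the same assignments until it aborts.

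**Lemma 4.** Given $\omega$ and $z$, the vectors $X_e$, the vectors $V_e$, and the blank patterns of the blocks of all $X_e$ and $Y_e$ are mutually independent. Each $X_e$ is uniform with parity $w_e$. Each $V_e$ is uniform in $\{0,1\}^K$. Each share of these blocks is blank independently with probability $p$.

*Proof.* We use induction on the gates. The network of a gate $g$ is independent of everything defined for earlier gates. This settles the case of an input gate.

For any other gate, $a$ is uniform, so the vectors $Y_e$ of its input wires are independent and uniform in $\{0,1\}^K$. Hence the $V_e$ are uniform and independent of each other and of the past.

Let $w$ be the vector of values of the input wires of $g$. Taking parities gives $d=w\oplus a$. Condition on the past and on the $Y_e$, which fix $a$ and $d$. The blocks of entry $d$ are then independent and uniform, with parities

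$$g(a\oplus d)=g(w).$$

This law does not depend on the conditioning. Finally, the choice of blocks depends only on underlying vectors, and all blank patterns are independent of these. ∎

*Proof of Theorem 1.* The size and form of the program follow from Section 4, and local stratification from Lemma 1.

On input $y$, the algorithm $\mathrm{Sim}$ draws the marks of all sources and runs the preparation. If this succeeds, it draws the $V_e$ and the blank patterns as in Lemma 4. For an output wire, it draws $X_e$ uniformly with the parity prescribed by $y$. For an internal wire, it draws $X_e$ uniformly from *all* of $\{0,1\}^K$. It runs the controller on these contents, with $Y_e=X_e\oplus V_e$. In all cases it returns the interpretation that corresponds to the resulting view.

By Lemma 3, $\omega$ has the same distribution in the program and in the simulation. If preparation fails, $\omega$ determines the whole view. Otherwise fix $\omega$ and $z$, and compare the program with $\mathrm{Sim}(\Phi(z))$.

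For an internal wire $e$, let $F_e$ be the set of positions $j$ at which $V_{e,j}=1$ or one of the two shares is blank. These are the positions whose tests fail. In both experiments, the rest of the view is the same function of:

- the vectors $V_e$ and the blank patterns;
- the vectors $X_e$ of the output wires;
- the bits $X_{e,j}$ with $e$ internal and $j\in F_e$.

By Lemma 4, the first two items have the same joint distribution in both experiments. They determine the sets $F_e$. Any proper subset of the coordinates of a uniform vector of fixed parity is uniform. So, if no $F_e$ contains all $K$ positions, the third item consists of independent uniform bits in both experiments.

The two views can therefore be coupled so that they differ with probability at most

$$W\Big(1-\tfrac12(1-p)^2\Big)^K\le W(3/4)^K\le2^{-k}.$$

Averaging over $z$ and $\omega$ and applying Lemma 1 proves part 1.

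For part 2, $\mathrm{Dec}(\mathrm{Sim}(y))=y$ unless preparation fails or one of at most $2WK$ shares is blank. This has probability at most $1/(2k)+2WKp\le1/k$. ∎

## 6 Consequences for Learning

Write $\pi_\theta$ for $\pi_{P_\theta}$, and let $\gamma=2^{-k}+1/k$. Applying a randomized map never increases distance. So Theorem 1 gives

$$\operatorname{dist}(\mathrm{Dec}(\pi_\theta),D_\theta)\le\gamma,\qquad\big|\operatorname{dist}(\pi_\theta,\pi_{\theta'})-\operatorname{dist}(D_\theta,D_{\theta'})\big|\le2\gamma. \tag{5}$$

**Corollary 1.** Suppose that families of locally stratified ground LPADs have a learner from complete interpretations. Then all latent variable models have a learner. In particular, there is a learner for sound ground LPADs with known clauses when only a given subset of the atoms is observed. The same holds for proper learners.

*Proof.* Given $\Phi$ and $\varepsilon$, apply Theorem 1 with $k=|\Phi|+\lceil8/\varepsilon\rceil+k_0$, so that $\gamma\le\varepsilon/4$. Run the assumed learner with parameter $\varepsilon/4$, giving it $\mathrm{Sim}(y)$ for each sample $y$.

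It uses a number $N$ of examples that is polynomial in $k$. For a suitable constant $k_0$ we have $N2^{-k}\le\varepsilon/2$. The learner then succeeds with probability at least $1-\varepsilon$. If it returns a circuit $G$, return $\mathrm{Dec}\circ G$. If it returns $\hat\theta$, return $\hat\theta$. By (5), the error is at most $\varepsilon$.

A partially observed sound LPAD is a latent variable model. Indeed, a choice among $r$ heads can be made with $r-1$ independent biased bits, and the well founded model of an instance can be computed by a polynomial size circuit. ∎

In the next two proofs we store a secret bit in the annotations. We use $36\lambda$ inputs that share a parameter, equal to $1/3$ for the bit 0 and to $2/3$ for the bit 1. The circuit takes their majority. By Hoeffding's inequality, it recovers the bit except with probability $e^{-2\lambda}$.

**Corollary 2.** Assume that one-way functions exist.

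1. Families of locally stratified ground LPADs have no learner from complete interpretations, even for $\varepsilon=1/10$ and $\theta\in[1/3,2/3]^n$.
2. In time polynomial in $\lambda$ one can construct two locally stratified ground LPADs with the same clauses and with distance $1-o(1)$ such that the following holds. No polynomial time algorithm that knows both programs can tell, with non-negligible advantage, which one generated its examples.

*Proof.* There are pseudorandom generators [14] and pseudorandom functions $f_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with $\lambda$-bit keys [13]. We take $k=\lambda$.

For part 1 we follow the argument of [19]. Let $\Phi$ recover $\kappa$ from stored bits, draw $x$ from $\lambda$ inputs with parameter $1/2$, and output $(x,f_\kappa(x))$.

Given a learner and an oracle $f$, query $f$ at random points $x$ and give the learner the examples $\mathrm{Sim}(x,f(x))$. Draw one interpretation from its hypothesis and decode it as $(x^*,y^*)$. Accept if $x^*$ has not been queried and $f(x^*)=y^*$.

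If $f=f_\kappa$, the examples are exponentially close to genuine ones. By (5), we accept with probability at least $(9/10)^2-o(1)$. If $f$ is a random function, we accept with probability at most $2^{-\lambda}$. This contradicts pseudorandomness.

For part 2, let $\Phi$ recover one stored bit. If the bit is 0, it outputs a pseudorandom string of length $2\lambda$ generated from a fresh $\lambda$-bit seed. Otherwise it outputs $2\lambda$ uniform bits. The two distributions have distance $1-o(1)$, and by (5) so do the two programs. An algorithm that distinguishes the programs, composed with $\mathrm{Sim}$, would distinguish polynomially many pseudorandom strings from uniform ones. ∎

In part 2 the only unknown is one number in $\{1/3,2/3\}$. A single interpretation determines it with probability $1-o(1)$. The rule used for classification in [24], which picks the program giving the example the higher probability, is almost always right on these programs. Yet no efficient classifier does noticeably better than a coin.

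**Corollary 3.** Given two locally stratified ground LPADs with the same clauses and rational annotations, it is SZK-complete to decide whether their distance is at least $2/3$ or at most $1/3$.

*Proof.* Sahai and Vadhan [26] show that the same problem for two sampling circuits is SZK-complete for any constant thresholds $0<\beta<\alpha<1$ with $\beta<\alpha^2$. Membership follows because LPADs can be sampled by circuits with exponentially small error.

For hardness, take two circuits whose distance is at least $0.9$ or at most $0.1$. Let $\Phi$ recover one stored bit, with $\lambda=10$, and run the circuit that this bit designates. Apply Theorem 1 with $k=100$ and use (5). ∎

## 7 Programs without Positive Loops

Our construction violates mutual exclusion and uses positive loops. We now show that classification and comparison become easy if either feature is absent. The likelihood of exclusive programs was recalled in Section 2.1.

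**Proposition 1.** Let $P$ be a sound ground LPAD with rational annotations and without positive loops. For every $I$, the probability $\pi_P(I)$ can be estimated within a factor $1\pm\varepsilon$, with high probability, in time polynomial in $|P|$ and $1/\varepsilon$.

*Proof.* A two-valued well founded model is the unique stable model [27]. Without positive loops, the stable models are the supported models [12]. Let $C_1,\dots,C_m$ be the clauses whose body is true in $I$. Then $\pi_P(I)$ is the probability that the heads selected from these clauses form exactly the set $I$.

Let $q=|I|$. We may assume $1\le q\le m$, as the other cases are trivial. Let $p_{j,h}$ be the annotation of $h$ in $C_j$, or 0 if $h$ is not in its head. Put

$$L_j(t)=\sum_{h\in I}p_{j,h}t_h,\qquad H(t)=\Big(\prod_{h\in I}\frac{\partial}{\partial t_h}\Big)\prod_{j=1}^mL_j(t).$$

Now $\pi_P(I)$ is the sum of the coefficients of those monomials of $\prod_jL_j$ that contain every variable. The derivative of $t^e$ has integral 1 over $[0,1]$ if $e\ge1$, and 0 if $e=0$. Hence

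$$\pi_P(I)=\int_{[0,1]^I}H(t)\,dt.$$

By the product rule, $(m-q)!\,H(t)$ is a permanent. Its matrix has one column $(p_{j,h})_j$ for each $h\in I$, and $m-q$ copies of the column $(L_j(t))_j$. A matching algorithm thus decides whether $H$ vanishes identically. If it does not, the algorithm of [18] approximates its values.

The product $\prod_jL_j$ has no zeros when all variables lie in the open upper half plane. Its nonzero derivatives inherit this property. A homogeneous polynomial with nonnegative coefficients that has this property is log-concave on the positive orthant [5]. So $H$ is log-concave.

Let $\eta=\varepsilon/(4q)$. Since $H$ is nondecreasing in each variable, restricting the integral to $[\eta,1]^I$ loses at most a fraction $\varepsilon/4$. On this cube, the partial derivatives of $\ln H$ are at most $m/\eta$.

Take a grid of inverse polynomial mesh on whose cells $\ln H$ varies by at most $\varepsilon/20$. Amplify the permanent algorithm and fix its random string. With high probability, it then estimates $\ln H$ within $\varepsilon/20$ at all grid points at once. Interpolate these estimates linearly on the standard triangulation of the grid. The result can be evaluated in polynomial time, has a polynomial Lipschitz constant, and is within $\varepsilon/10$ of the concave function $\ln H$.

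Applegate and Kannan [1] estimate the integral over a cube of the exponential of any function that is Lipschitz and within $O(1)$ of a concave function. Their running time is polynomial in the dimension, the Lipschitz constant and the inverse of the relative error. Applying their algorithm with error $\varepsilon/4$ completes the proof. ∎

**Corollary 4.** Consider two locally stratified ground LPADs with rational annotations, each of which is exclusive or has no positive loops. In randomized time polynomial in their size and $1/\varepsilon$, one can estimate their distance within $\varepsilon$, and classify an example with error at most $\varepsilon$ above the optimum.

*Proof.* Both likelihoods $\pi_0,\pi_1$ can be approximated with relative error $O(\varepsilon)$. The distance is the expectation of $\max(0,1-\pi_1(I)/\pi_0(I))$ for $I$ drawn from $\pi_0$, so sampling estimates it. Comparing the estimated likelihoods departs from the optimal rule only when their true ratio is $1\pm O(\varepsilon)$. ∎

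## 8 Related Works

Learning LPADs from interpretations was introduced in [23] and developed in [24]. Expectation maximization methods for programs that need not be exclusive include [4, 21, 29]. When the probabilistic facts of a ProbLog program are themselves observed, the selection is known and counting suffices. This is a stronger kind of observation than a complete interpretation of an LPAD. Rückschloß and Weitkämper [25] reconstruct acyclic, positive ProbLog programs in a normal form from their distribution and dependency graph.

The known lower bounds concern other settings. Cozman and Mauá [9] study worst case inference. Cohen [8] proves cryptographic hardness for recursive programs learned from entailment. Kearns et al. [19] prove it for distributions generated by circuits whose wires are hidden. Hardness results for Bayesian networks, such as [3], concern the search for a structure. For a known, fully observed network, parameter learning and classification are easy. We know of no earlier cryptographic lower bound for LPADs with known clauses and no hidden atoms. De Raedt [10] compares the deterministic learning settings. Corollary 1 shows that, for ground LPADs, the advantage of complete over partial interpretations disappears.

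Several ingredients of the construction come from other areas.

- Making all guessed atoms true after a successful check is the saturation technique of Eiter and Gottlob [15].
- Computing on parity shares that may leak is the subject of private circuits [17].
- The tables $\tau_g$ are the one-time truth tables of secure computation [16].
- Assembling a large correlated state from small ones, by operations whose failure is visible, follows the approach of linear optical quantum computing [6, 20].

The new steps are the realization of such operations under the well founded semantics, the sources that carry hidden values across strata, and the storage of the parameters in a form that the interpretation does not expose.

Proposition 1 is included to locate the boundary. Its counting problem is a weighted instance of counting the common bases of two matroids, for which approximation schemes were recently given in [7, 22]. Our proof uses only older tools. The combination of permanents with log-concave integration appears in [2].

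## 9 Conclusion and Future Works

Complete interpretations of locally stratified ground LPADs can emulate any latent variable model. Under the existence of one-way functions, efficient learning from interpretations therefore requires a restriction on the programs, even when their clauses are known. Mutual exclusion is one such restriction. The absence of positive loops is another, at least for classification and comparison.

Our programs are of polynomial size but large, and the results concern the worst case. We have not determined whether the same emulation is possible without negation, or when all head atoms of a clause must have the same rank. We also leave open whether programs without positive loops have an efficient learner when their clauses are known.
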